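# Two Extra Dimensions: Exact Analytic Generators on Spherical Latent Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

A high-dimensional Gaussian cluster is concentrated near a sphere, and the sphere $\mathbb S^d$ maps smoothly onto every closed connected $d$-manifold. These facts underlie the universality theorem for multi-modal GANs. However, they concern only the support of the data. In this paper, we determine when the distribution itself is the image of a uniform sphere under a real-analytic generator. We prove that every positive analytic probability density on a closed connected analytic $d$-manifold is generated exactly from $\mathbb S^n$ for all $n\ge d+2$. We also give a necessary and sufficient condition for every smaller $n$. For $d\ge2$, it shows that both extra dimensions are needed unless the universal cover of the manifold is a homotopy sphere or a homotopy complex projective space.

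## Introduction

A generative model represents a data distribution as the image of simple noise. In MMGAN (Pandeva and Schubert 2019), each data manifold has its own Gaussian cluster in the latent space. To justify this design, Pandeva and Schubert restrict each cluster to an annulus, project it radially to $\mathbb S^d$, and map that sphere smoothly onto the $d$-dimensional data manifold. The generated samples have the correct support. Their distribution, however, is not controlled, and its density is unbounded where the sphere folds.

We ask how large the sphere must be to reproduce the distribution. Networks with sigmoid, tanh or softplus activations are real-analytic, and analytic maps can be approximated by very small networks. We therefore require an analytic generator. This rules out the usual method of building a generator chart by chart.

In this paper, we answer the question for all closed connected analytic manifolds with positive analytic densities. The sphere $\mathbb S^{d+2}$ always suffices (Theorem 1), whereas smaller spheres work only in two exceptional situations (Theorem 2). The reason lies in the behavior at a fold. With two extra dimensions, a fold adds a square-root singularity to the generated density, and both signs occur. We construct a map whose folds are arranged so that these singularities can be cancelled exactly. With one extra dimension, only one type of fold is possible, and analytic continuation makes the cancellation rigid.

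## Related Work

Khrulkov and Oseledets (2019) prove that a $d$-cube maps smoothly onto every compact connected $d$-manifold. Pandeva and Schubert (2019) transfer this to spheres and Gaussian annuli. Both works measure the error in the Hausdorff distance, which ignores the distribution of mass.

Other constructions are exact. Moser (1965) relates positive densities of equal mass on one manifold by a diffeomorphism. Schlenk (2003) constructs volume-preserving embeddings of open Euclidean sets. Beltrán, Ferizović, and López-Gómez (2023) give measure-preserving maps from the open cube to rank one symmetric spaces. Neither of the last two results provides regularity at the boundary of the latent domain. Dahal et al. (2022) generate densities on general compact manifolds from a $(d+1)$-cube. They allow much rougher densities than we do, but their generator is only piecewise Hölder continuous. We know of no earlier theorem that gives exact analytic generators for general manifolds from a sphere of any dimension.

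Reiser (2018) and Glazer, Hendel, and Sodin (2022) study the continuity and integrability of push-forward densities under a given algebraic or analytic map. Here, the map and the source density are chosen so that the singularities disappear. We borrow several ideas. The creation of a pair of folds along a hypersurface is standard (Eliashberg, Galatius, and Mishachev 2011, Lemma 2.1). Making singularities small is in the spirit of Eliashberg and Mishachev (1997). Lemma 8 is a splitting argument familiar from hyperfunction theory. The lower bound uses the structure theory of special generic maps (Burlet and de Rham 1974; Saeki 1993).

## Exact Generators

Throughout, *analytic* means real-analytic and *closed* means compact without boundary. Let $M\subset\mathbb R^p$ be a closed connected analytic submanifold of dimension $d\ge1$. Let $\mu$ be a probability measure on $M$ with a positive analytic density. For $n\geq 1$, let $\sigma_n$ be the uniform distribution on $\mathbb S^n$. An **exact generator** is an analytic map
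$$G:\mathbb S^n\to M\quad\text{with}\quad G_*\sigma_n=\mu .$$

Densities may change sign unless they are called positive. For a compact set $C$, we write $\mathcal O(C)$ for the germs of analytic functions near $C$, with $\mathcal O(\emptyset)=0$. We use three standard facts.

**(F1) Splitting.** Coherent analytic sheaves on an analytic manifold have no higher cohomology (Cartan 1957; Grauert 1958). This has two consequences.

- If $A,B$ are both open or both compact, every section near $A\cap B$ is the difference of a section near $A$ and a section near $B$.
- Let $Z\subset M$ be compact, $a\in\mathcal O(Z)$ and $y^0\in M$. If $y^0\notin Z$ or $a(y^0)=0$, then $a=\sum_{k=1}^p(y_k-y_k^0)b_k$ with $b_k\in\mathcal O(Z)$.

**(F2) Approximation.** Analytic manifolds embed analytically in Euclidean space. Smooth maps between them can be $C^1$-approximated on compact sets by analytic maps (Grauert 1958).

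**(F3) Integration.** The integral of an analytic density along the fibers of a proper analytic submersion is analytic. Boundaries and corners are allowed if the map is a submersion on every stratum.

By Moser's method, we are free to choose the latent density.

**Lemma 1.** *Let $X$ be an analytic manifold diffeomorphic to $\mathbb S^n$, let $f:X\to M$ be analytic, and let $w$ be a positive analytic density on $X$. If $f_*w=\rho\mu$ with $\rho$ positive and analytic, then there is an exact generator $\mathbb S^n\to M$.*

*Proof.* The density $w/(\rho\circ f)$ pushes forward to $\mu$. By (F2), we may identify $X$ analytically with $\mathbb S^n$ and write this density as $k\sigma_n$. The equation $\Delta v=1-k$ is solvable, and $v$ is analytic by elliptic regularity. Put $k_\lambda=1-\lambda+\lambda k$ and $Y_\lambda=\nabla v/k_\lambda$. Then $\partial_\lambda k_\lambda+\operatorname{div}(k_\lambda Y_\lambda)=0$. Hence, the time-one flow of $Y_\lambda$ is an analytic diffeomorphism taking $\sigma_n$ to $k\sigma_n$. Compose it with $f$. ∎

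## Analytic Generators on Spheres

### Folds and Singular Parts

A **wall** is a compact analytic hypersurface $Z\subset M$ with analytic collar coordinates $(z,t)$, where $z\in Z$ and $Z=\{t=0\}$. Let $X$ be a closed analytic $(d+2)$-manifold and let $f:X\to M$ be analytic. A **fold** over $Z$ is a copy of $Z$ in $X$ with analytic tubular coordinates $(z,x)$, $x=(x_1,x')\in\mathbb R\times\mathbb R^2$, in which
$$f(z,x)=(z,\;x_1^2\pm|x'|^2).$$
It is **definite** for the sign $+$ and **indefinite** for the sign $-$. We call $f$ a **fold map** if its critical set is a finite disjoint union of folds. Each fold is assigned to one member of a finite indexed family of walls. Different members may cross or coincide.

Let $u$ be an analytic density near a fold. Write $\mu=m\,dz\,dt$ and $u=(m\circ f)\,b\,dz\,dx$, where $dz$ is a positive analytic density on $Z$. Averaging $b$ over rotations of $x'$ gives an analytic function of $(z,x_1,|x'|^2)$, and hence an analytic function $\bar b(z,t,x_1)$.

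For small $r$ and $|t|<r^2$, the region $|x_1|\le r$ contributes $\pi\int\bar b(z,t,s)\,ds$ to $d(f_*u)/d\mu$. The range of integration is $s^2\le t$ for a definite fold and $t\le s^2\le r^2$ for an indefinite one. Up to an analytic function, the contribution is therefore
$$\pm\pi\int_{-\sqrt{t_+}}^{\sqrt{t_+}}\bar b(z,t,s)\,ds=\sqrt{t_+}\;\operatorname{per}(u),\qquad t_+=\max(t,0).\tag{1}$$
This defines the **period** $\operatorname{per}(u)\in\mathcal O(Z)$ of $u$ at the fold. It satisfies
$$\operatorname{per}(u)(z,0)=\pm2\pi\,b(z,0).\tag{2}$$

For an analytic density $u$ on $X$, let $\operatorname{Sing}(u)_Z$ be the sum of its periods at the folds assigned to $Z$. The resulting map
$$\operatorname{Sing}:\{\text{analytic densities on }X\}\to\bigoplus_Z\mathcal O(Z)$$
is linear over $\mathcal O(M)$. We say that a function $\rho$ **has singular part** $a=(a_Z)$ if, near every point $y$, the function
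$$\rho-\sum_{Z\ni y}\sqrt{(t_Z)_+}\;a_Z$$
is analytic. Applying (1) near the folds and (F3) elsewhere shows that $d(f_*u)/d\mu$ has singular part $\operatorname{Sing}(u)$. Thus, we aim to find a positive density in the kernel of $\operatorname{Sing}$.

A **flux** is an analytic density-valued vector field $J$ with $df(J)=0$. Fluxes form a coherent sheaf, being the kernel of a map of locally free sheaves. A **divergence** is a density of the form $\operatorname{div}J$. Its contribution near a definite fold is zero. Near an indefinite fold, it contributes the flow of $J$ through the circles $|x_1|=r$, which is analytic. Hence, divergences have period zero.

**Lemma 2.** *Let $A,B\subset X$ be compact. Let $u$ be an analytic density near $A$ that is a divergence near $A\cap B$. Then some analytic density near $A\cup B$ has the periods of $u$ at the folds in $A$ and period zero at the folds in $B$.*

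*Proof.* Write $u=\operatorname{div}J$ near $A\cap B$ and split $J=J_A-J_B$ by (F1). Take $u-\operatorname{div}J_A$ near $A$ and $-\operatorname{div}J_B$ near $B$. ∎

### Construction of the Map

Fix finitely many compact convex bodies $N_\alpha$ in analytic charts of $M$ whose interiors cover $M$. Fix $\varepsilon>0$ so that every subset of $M$ of diameter at most $5\varepsilon$ lies in the interior of some $N_\alpha$. A set is **small** if its diameter is less than $\varepsilon$.

A **disc** is a compact set $\{h\le0\}$ in a chart, where $h$ is analytic and convex with a negative minimum. Every compact convex set in a chart has arbitrarily close disc neighborhoods: take $h=\sum_ie^{\lambda\ell_i}-1$ with suitable affine functions $\ell_i$ and large $\lambda$.

A **product chart over** $L\subset M$ is an open subset of $X$ analytically identified with $O\times\Omega$ so that $f$ is the first projection. Here, $O\supset L$ is open and $\Omega$ is an open round disc in $\mathbb R^2$. A product chart contains any finite number of disjoint product charts over $L$.

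If $L$ is compact and convex, a smooth section of $f$ near $L$ yields a product chart over $L$. Indeed, $f$ is a submersion along the section, and $\ker df$ is trivial there. Thus, there is a smooth $\xi:X\to\mathbb R^2$, vanishing on the section over $L$, such that $(f,\xi)$ embeds a neighborhood of it. An analytic approximation of $\xi$ gives the chart.

**Lemma 3.** *There is a fold map $f_0:X_0\to M$, with $X_0$ diffeomorphic to $\mathbb S^{d+2}$, which has small walls and pairwise disjoint product charts over the $N_\alpha$.*

*Proof.* We first describe how to join two fold maps that have product charts over a disc $D=\{h\le0\}$. Write both charts as $O\times\Omega$ with $\Omega$ the unit disc, and scale $h$ so that $h>-1/4$. Delete the ball $\{h(y)+|\xi|^2\le0\}$ from each chart and glue in
$$\{(y,s,\xi)\in O\times\mathbb R\times\Omega:\ s^2=h(y)+|\xi|^2\}.$$
The parts $s>0$ and $s<0$ are identified, through $(y,\xi)$, with the remainders of the two charts. The result is an analytic connected sum. Its only new critical points form an indefinite fold over $\partial D$, with $t=h$.

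Call a nonempty compact convex set $L\subset N_\alpha$ *good* if some fold map from a manifold diffeomorphic to $\mathbb S^{d+2}$ has small walls and a product chart over $L$.

*Small sets are good.* Choose a small disc $\{h\le0\}$ with $L$ in its interior. The sphere $\{(y,x):h(y)+|x|^2=0\}$, where $x\in\mathbb R^3$, has one definite fold and the section $x=(\sqrt{-h},0,0)$.

*Good sets can be combined across a small cut.* Let $\ell$ be affine. Suppose that $L\cap\{\ell\ge0\}$ and $L\cap\{\ell\le0\}$ are good and that $L\cap\{\ell=0\}$ is small. Join the two maps over a small disc $\{h\le0\}$ whose interior contains the cut. Choose $\eta>0$ with $h<0$ on $L\cap\{|\ell|\le2\eta\}$. Choose a smooth function $\chi$ with $|\chi|\le1$ and $\chi=\pm1$ where $\pm\ell\ge\eta$. Where $|\ell|\ge\eta$, use the section $\xi=(1/2,0)$ of the corresponding chart. Where $|\ell|<2\eta$, use
$$s=\chi\sqrt{h+1/4},\qquad \xi=\big(\sqrt{s^2-h},\,0\big).$$
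These formulas define a smooth section near $L$, so $L$ is good.

Suppose that $N_\alpha$ is not good. The intersection of a chain of bad sets is bad, since a product chart over the intersection is also one over some member. By Zorn's lemma, there is a minimal bad set $L$. It is not a point. A hyperplane close to an exposed point of $L$ cuts off a small cap. The cap is good, and the remaining closed part is good by minimality. Hence, $L$ is good, a contradiction.

Finally, order the $N_\alpha$ so that each interior after the first meets an earlier one. Join the corresponding spheres successively over small discs in these overlaps, using spare product charts. ∎

Next, we add folds of both types over every wall. Put $T(s)=4s^3-3s$ and define on $\mathbb R^3$
$$\varphi_\pm(x)=T(x_1)\pm|x'|^2,\qquad \Phi_\pm(x)=\big(\varphi_\pm(x),\,e^{\mp x_1/2}x'\big).$$

**Lemma 4.** *There are $R>1$ and diffeomorphisms $\Psi_\pm$ of $\mathbb R^3$ such that the closed ball of radius $R$ has the same preimage under $\Phi_\pm$ and $\Psi_\pm$, and the two maps agree outside this preimage.*

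*Proof.* By symmetry, it suffices to treat $\Phi_+$. Define $\Phi^\lambda$, for $-1\le\lambda\le1$, by replacing $T$ with $T_\lambda(s)=4s^3-3\lambda s$.

These maps are uniformly proper. Indeed, a bound on the first coordinate bounds $x_1$ from above and forces $|x'|\to\infty$ if $x_1\to-\infty$. A bound on the other coordinates excludes the latter. The Jacobian determinant is $e^{-x_1}(T_\lambda'(x_1)+|x'|^2)$. It is positive outside a fixed compact set, and everywhere for $\lambda=-1$. Hence, the map $\Phi^{\lambda}$ with $\lambda=-1$ is a diffeomorphism, which we call $\Theta$.

Let $\chi$ be smooth, vanish near all critical values, and equal $1$ outside the ball of a large radius $R$. Along the flow of
$$-\chi(\Phi^\lambda)\,(d\Phi^\lambda)^{-1}\partial_\lambda\Phi^\lambda,$$
the value of $\Phi^\lambda$ is constant whenever it lies outside that ball. Thus, trajectories stay bounded, and the flow $\psi$ from time $-1$ to time $1$ is a diffeomorphism. Take $\Psi_+=\Theta\circ\psi^{-1}$. ∎

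Choose finitely many small discs $D_i=\{h_i\le0\}$ whose interiors cover $M$. List the walls of $f_0$ together with the walls $\partial D_i$, the latter with $t=-h_i$. For each listed wall $Z$, multiply $t$ by a large constant and put $\tau=t-1$. We can then assume that the **zone**
$$U=\{(z,\tau):z\in Z,\ |\tau|\le2R\}$$
lies in the collar and is small. Each zone has a *lower wall* $Z$, with coordinate $\tau+1$, and an *upper wall* $\{\tau=1\}$, with coordinate $1-\tau$. These form our final family of walls.

Rescale the product chart over $N_\alpha$ so that it contains $N_\alpha\times[0,1]^2$. For every zone $U\subset\operatorname{int}N_\alpha$ and each sign $\pm$, choose a closed interval $I\subset(0,1)$, with all intervals in this chart disjoint. Identify a square in the interior of $I\times[0,1]$ affinely with $[-2R,2R]^2$. Then replace
$$Z\times(-2R,2R)^3\quad\text{by}\quad Z\times\Phi_\pm^{-1}\big((-2R,2R)^3\big),$$
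gluing by $\Phi_\pm$ outside the ball of radius $R$.

This gives an analytic manifold $X$. It comes with an analytic map $\beta:X\to X_0$, equal to $\Phi_\pm$ on the new parts and to the identity elsewhere. Using $\Psi_\pm$ instead gives a diffeomorphism, so $X$ is again a sphere. We set
$$f=f_0\circ\beta .$$

We call the two sets $\beta^{-1}(U\times I\times[0,1])$ belonging to a zone and a chart **twins**. Each is a compact subset of $Z\times\mathbb R^3$, near which $f$ is given by $\tau=\varphi_\pm(x)$. The critical points of $T$ are a nondegenerate minimum $T(1/2)=-1$ and a nondegenerate maximum $T(-1/2)=1$. Hence, the twins have the following folds.

| | Lower wall | Upper wall |
|---|---|---|
| $\varphi_+$ | definite | indefinite |
| $\varphi_-$ | indefinite | definite |

Thus, $f$ is a fold map, and every wall carries folds of both types.

### Prescribing the Singular Parts

We now show that $\operatorname{Sing}$ is surjective for this map. We treat one pair of twins, then one chart, and then all of $M$.

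**Lemma 5.** *Given any analytic germs along the two walls of a zone, there are analytic densities near a pair of its twins whose periods add up to these germs.*

*Proof.* For large $R'$, let
$$P_\pm=\{(z,\tau,s):|\tau|\le2R,\ |s|\le R',\ \pm(\tau-T(s))\ge0\},\qquad C=P_+\cap P_-.$$
Functions $b_\pm\in\mathcal O(P_\pm)$ define densities $(m\circ f)\,b_\pm(z,\varphi_\pm(x),x_1)\,dz\,dx$ near the twins. By (F1), the difference $b=b_+-b_-$ can be any element of $\mathcal O(C)$.

For $|\tau|<1$, let $s_1<s_2<s_3$ be the roots of $T(s)=\tau$. By (1), the singular terms at the lower and upper walls are, respectively,
$$\pi\int_{s_2}^{s_3}b\,ds\qquad\text{and}\qquad-\pi\int_{s_1}^{s_2}b\,ds.\tag{3}$$
The quotients $(s_3-s_2)/\sqrt{\tau+1}$ and $(s_2-s_1)/\sqrt{1-\tau}$ extend analytically, without zeros, across the respective walls. Therefore, near each of the two sets $C\cap\{s=\pm1/2\}$, there is an analytic function $H=s\,c(z,\tau)$ such that $\partial_sH$ has the required integral in (3).

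Let $C_0$ be a thin closed neighborhood of these sets in $C$, and let $C_1=\overline{C\setminus C_0}$. Near $C_0\cap C_1$ we have $T'\ne0$, so
$$H=H^0+(\tau-T(s))k\quad\text{with}\quad\partial_sH^0=0.$$
Split $k=k_0-k_1$ with $k_j\in\mathcal O(C_j)$, and set
$$b=\begin{cases}\partial_s\big(H-(\tau-T)k_0\big)&\text{near }C_0,\\ -\partial_s\big((\tau-T)k_1\big)&\text{near }C_1.\end{cases}$$
The formulas agree near $C_0\cap C_1$. Since $\tau-T$ vanishes at the roots, $b$ has the same integrals (3) as $\partial_sH$. ∎

**Lemma 6.** *Let $\rho:M\to\mathbb R$ have singular part $a$. Suppose that a set of diameter at most $3\varepsilon$ contains the support of $\rho$ and all walls with $a_Z\ne0$. Then $a$ is in the image of $\operatorname{Sing}$.*

*Proof.* The support and the zones of these walls lie in the interior of some $N=N_\alpha$. Put $\Gamma=\beta^{-1}(N\times[0,1]^2)$, and let $A$ be the union of the twins in $\Gamma$. Lemma 5 gives a density near $A$ whose periods add up to $a$.

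The set $A\cap\overline{\Gamma\setminus A}$ consists of the sets $\partial(U\times I)\times[0,1]$. Near them we have the product coordinates $(y,\xi_1,\xi_2)$, and every analytic density is a divergence by integration in $\xi_2$. Lemma 2 therefore gives a density $u$ near $\Gamma$ with the same periods.

We claim that $u$ is a divergence near $\partial\Gamma$. Let $\rho_\Gamma$ be the integral of $u$ over the fibers of $\Gamma$, relative to $\mu$. It is defined near $N$ and has singular part $a$. Hence, $c=\rho_\Gamma-\rho$ is analytic near $N$, and $c=\rho_\Gamma$ near $\partial N$.

Regard $u$ near $\partial\Gamma$ as a function relative to $\mu(dy)\,d\xi$, and write $\partial_j=\partial/\partial\xi_j$. Let $E_1=N\times[0,1]\times\{1\}$ and $E_2=\overline{\partial\Gamma\setminus E_1}$. The fluxes
$$J_1=\Big(\int_1^{\xi_2}u\Big)\partial_2\ \text{ near }E_1,\qquad J_2=\Big(\int_0^{\xi_2}u\Big)\partial_2\ \text{ near }E_2$$
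have divergence $u$. Near $E_1\cap E_2$, their difference is $J_2-J_1=\kappa\,\partial_2$, where $\kappa(y,\xi_1)=\int_0^1u\,d\xi_2$. Define there
$$F=\begin{cases}\int_0^{\xi_1}\kappa&\text{for $\xi_1$ near $0$ or $y$ near $\partial N$},\\[2pt] c(y)+\int_1^{\xi_1}\kappa&\text{for $\xi_1$ near }1.\end{cases}$$
This is consistent because $\int_0^1\kappa\,d\xi_1=\rho_\Gamma=c$ near $\partial N$.

Thus, $J_2-J_1=\nabla^\perp F$, where $\nabla^\perp F=(\partial_1F)\partial_2-(\partial_2F)\partial_1$. Split $F=F_2-F_1$ with $F_j\in\mathcal O(E_j)$. The fluxes $J_j-\nabla^\perp F_j$ agree on the overlap and have divergence $u$. This proves the claim. Now apply Lemma 2 to $\Gamma$ and $\overline{X\setminus\Gamma}$. ∎

The next two lemmas take the place of a partition of unity. Put $C_i=\overline{M\setminus D_i}$.

**Lemma 7.** *For $g\in\mathcal O(C_i)$, there is a function $e_i(g)$ on $M$ that equals $g$ on $C_i$ and has a singular part $a_i(g)$ concentrated on the wall $\partial D_i$. Both can be chosen linear in $g$.*

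*Proof.* Consider the analytic manifold $\{(y,s):s^2=t(y)\}$, where $t$ is our positive multiple of $-h_i$. By (F1), we have $g=g_++g_-$ near $\{s=0\}$, with $g_\pm$ analytic near $\{\pm s\ge0\}$. The function
$$\hat g(y,s)=g_+(y,s)+g_-(y,-s)$$
is analytic near $\{s\ge0\}$, and its even part near $s=0$ is $g$. Its odd part is $s$ times an analytic function of $(z,s^2)$. Hence, we can take $e_i(g)=\hat g(y,\sqrt{t(y)})$ on $D_i$. Making the choices on a vector space basis gives linearity. ∎

**Lemma 8.** *Let $B_1,\dots,B_r\subset M$ be compact, and let $g_i\in\mathcal O(B_i)$ have sum zero near $\bigcap_iB_i$. Then $g_i=\sum_jg_{ij}$ near $B_i$ for some $g_{ij}=-g_{ji}\in\mathcal O(B_i\cup B_j)$.*

*Proof.* The case $r=1$ is trivial. For $r>1$, let $B=\bigcap_{i<r}B_i$. The germs $g_r$ and $-\sum_{i<r}g_i$ glue to a germ near $B_r\cup B=\bigcap_{i<r}(B_r\cup B_i)$. By repeated use of (F1), this germ equals $\sum_{i<r}g_{ri}$ with $g_{ri}\in\mathcal O(B_r\cup B_i)$. The functions $g_i+g_{ri}$, for $i<r$, have sum zero near $B$. Apply induction to them. ∎

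**Lemma 9.** *The map $\operatorname{Sing}$ is surjective.*

*Proof.* It suffices to realize a tuple $a$ concentrated on one wall $Z$. Apply (F1) to $\sqrt{t_+}\,a_Z$ on the overlap of $M\setminus Z$ with a thin open collar. This gives a function $\rho$ on $M$ with singular part $a$.

Let $\mathcal I=\{i:D_i\cap Z\ne\emptyset\}$. The function $\rho$ is analytic near $\bigcap_{i\in\mathcal I}C_i$. By (F1), it equals $\sum_{i\in\mathcal I}g_i$ there, with $g_i\in\mathcal O(C_i)$. Put $g_i=0$ for the other indices. Then $\rho-\sum_ie_i(g_i)$ is supported in $\bigcup_{i\in\mathcal I}D_i$, which has diameter at most $3\varepsilon$. By Lemma 6, $a-\sum_ia_i(g_i)$ is in the image.

The intersection of all the $C_i$ is empty, so the hypothesis of Lemma 8 holds trivially. We obtain
$$\sum_ia_i(g_i)=\sum_{i<j}\big(a_i(g_{ij})-a_j(g_{ij})\big).$$
Each summand is a singular part of $e_i(g_{ij})-e_j(g_{ij})$, which is supported in $D_i\cup D_j$. If the two discs meet, Lemma 6 applies to this function. Otherwise, it applies separately to its parts on $D_i$ and on $D_j$. ∎

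### Universality Theorem for Spherical Latent Spaces

It remains to obtain positivity.

**Theorem 1.** *For every $(M,\mu)$ as above and every $n\ge d+2$, there is an exact generator $\mathbb S^n\to M$.*

*Proof.* Let $n=d+2$, and use the map $f:X\to M$ constructed above. Fix $y^0\in M$. Its fiber contains finitely many critical points. We can prescribe positive values of a positive analytic density at these points by multiplying a reference density by the exponential of an interpolating polynomial.

Every wall carries both types of fold. By (2), there is therefore a positive analytic density $w^0$ with $\operatorname{Sing}(w^0)_Z(y^0)=0$ for all walls through $y^0$. By (F1) and Lemma 9, there are analytic densities $u_k$ with
$$\operatorname{Sing}(w^0)=\sum_{k=1}^p(y_k-y_k^0)\operatorname{Sing}(u_k).$$
The density $w^0-\sum_k(f_k-y_k^0)u_k$, where $f_k$ are the coordinates of $f$, lies in the kernel of $\operatorname{Sing}$. It equals $w^0$ on $f^{-1}(y^0)$, so it is positive over a neighborhood of $y^0$.

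Cover $M$ by finitely many such neighborhoods, with densities $w_j$, and take a subordinate continuous partition of unity $\psi_j$. The density $\sum_j(\psi_j\circ f)w_j$ is positive everywhere. By compactness, it stays positive when the $\psi_j$ are replaced by sufficiently close polynomials. The resulting density $w$ is analytic, and $\operatorname{Sing}(w)=0$ by linearity over $\mathcal O(M)$.

Hence, $f_*w$ has an analytic density. This density is positive because every fiber contains regular points. Lemma 1 now gives the generator.

For $n>d+2$, apply this result to $M\times(\mathbb S^1)^{n-d-2}$ with the product measure and project to $M$. ∎

### Smaller Spheres

Below dimension $d+2$, even boundedness of the generated density is a strong restriction.

**Lemma 10.** *Let $G:\mathbb S^n\to M$ be analytic with $G_*\sigma_n\le C\mu$. Then $n\ge d$. If $n=d$, there are no critical points. If $n=d+1$, every critical point has the analytic normal form*
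$$G(z,x)=(z,|x|^2),\qquad z\in\mathbb R^{d-1},\ x\in\mathbb R^2.\tag{4}$$

*Proof.* Suppose that $dG$ has rank $d-k$ at a point. A ball of radius $r$ around it maps into a box with $d-k$ sides of length $O(r)$ and $k$ sides of length $O(r^2)$. Thus, $r^n=O(r^{d+k})$, which gives $n\ge d+k$.

Only the case $n=d+1$, $k=1$ remains. Write $G(z,x)=(z,g(z,x))$ with $g(0)=0$ and $\partial_xg(0)=0$. For each $\delta>0$, the area of $\{|x|<r_0:|g(z,x)|<\delta\}$ is at most $C'\delta$ for almost every $z$. By lower semicontinuity, this also holds for $z=0$.

If the Hessian of $g(0,\cdot)$ is degenerate, then $g(0,x)=cx_1^2+O(|x|^3)$ in suitable coordinates. The area is then at least a constant times $\delta^{1/2}\delta^{1/3}$. If the Hessian is indefinite, the Morse lemma gives a lower bound of order $\delta\log(1/\delta)$. Both are impossible. Hence, the Hessian is definite, and the analytic Morse lemma with parameters gives (4). ∎

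**Theorem 2.** *For $n\le d+1$, an exact generator $\mathbb S^n\to M$ exists if and only if one of the following holds.*

*(a) There is a smooth submersion $\mathbb S^n\to M$.*

*(b) We have $n=d+1$, and some finite cover of $M$ contains a closed smooth hypersurface with contractible complement.*

*Proof.* **Sufficiency.** In case (a), approximate by an analytic submersion, and apply (F3) and Lemma 1.

In case (b), the hypersurface is the transverse zero set of a section of a line bundle with structure group $\{\pm1\}$. Such a section is an odd function on a double cover. Approximating it and taking the odd part, we may assume that it is analytic.

Cutting along the hypersurface gives a compact contractible analytic manifold $W$. The absolute value $r$ of the section is an analytic boundary defining function on $W$. Put
$$X=\{(v,x)\in W\times\mathbb R^2:|x|^2=r(v)\}.$$
Let $\theta$ be the angle of $x$. The product of the lifted density $\mu$ with $d\theta$ is positive and analytic on $X$, because $dr\,d\theta=2\,dx$ near $x=0$. Its image in $M$ is a constant multiple of $\mu$.

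By Lemma 1, it remains to see that $X$ is a standard sphere. If $d\le3$, then $W$ is a ball, and this is clear. For $d=3$, we use the Poincaré conjecture, proved by Perelman (see Morgan and Tian 2007). If $d\ge4$, then $X$ is simply connected by van Kampen's theorem. It bounds the contractible manifold $\{|x|^2\le r\}$ of dimension at least six, which is a ball by the h-cobordism theorem (Milnor 1965).

**Necessity.** Let $G$ be an exact generator that is not a submersion. By Lemma 10, $n=d+1$ and all critical points have the form (4). The circle satisfies (b), so we assume $d\ge2$.

Maps whose critical points have the form (4) are called special generic. Their structure is as follows (Burlet and de Rham 1974; Saeki 1993; the construction is the same for any target manifold).

- The space $W$ of connected components of fibers is a compact connected $d$-manifold. Its boundary $\Sigma\ne\emptyset$ corresponds to the critical set.
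- We have $G=\phi\circ q$, where $q$ is the quotient map and $\phi:W\to M$ is an immersion.
- The map $q$ is surjective on fundamental groups, and the source is homeomorphic to the boundary of a $2$-disc bundle $E$ over $W$.

*Step 1: $W$ is contractible.* It is simply connected. Since $\partial E$ is a $(d+1)$-sphere, the map $H^j(E,\partial E)\to H^j(E)$ is onto for $1\le j\le d$. By the Thom isomorphism, this is the map $H^{j-2}(W,\partial W)\to H^j(W)$ given by the Euler class. For $j=2$, we get $H^2(W)=0$. Thus, the Euler class vanishes, and so does every $H^j(W)$ with $j>0$. It follows that $W$ is contractible and that $\Sigma$ is a connected homology $(d-1)$-sphere.

*Step 2: the boundary sheets cancel.* For $v,v'\in\Sigma$, write $v\sim v'$ if $\phi$ maps the germs of $\Sigma$ at these points onto the same hypersurface germ. The image germs are analytic by (4), so the relation is closed by the identity theorem. Near each related pair, it is the graph of a local diffeomorphism.

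The two germs of $W$ at a related pair map either to the same side or to opposite sides, and this distinction is locally constant. Each of the two parts of the relation is therefore a finite covering of $\Sigma$. Call their degrees $\nu_+\ge1$ and $\nu_-\ge0$.

By (4), the density of $G_*\sigma_n$ relative to $\mu$ is $\sum_{\phi(v)=y}\omega(v)$, where $\omega$ is continuous and positive on $W$, including its boundary. Distinct analytic hypersurface germs meet in nowhere dense subsets. Hence, some point of $\phi(\Sigma)$ lies on only one such germ. If $\nu_-=0$, the density jumps there, which is impossible. So $\nu_-\ge1$. The points opposite to $v$ form a single same-side class, and therefore $\nu_-=\nu_+=:\nu$.

*Step 3: $\nu=1$.* If $d$ is odd, then $\chi(\Sigma)=2$. Since $\Sigma\to\Sigma/{\sim}$ is a covering of closed manifolds of degree $2\nu$, we get $\nu=1$.

If $d$ is even, count the preimages of a point under $\phi$, giving boundary points weight $1/2$. By Step 2, this count is a constant integer $k\ge\nu$. Apply the Gauss–Bonnet–Chern formula (Chern 1945) to the metric pulled back to $W$. The interior integral is $k\chi(M)$. In even dimensions, the boundary integrand is odd in the second fundamental form, so opposite sheets cancel. Thus, $1=\chi(W)=k\chi(M)$, which forces $k=\nu=1$.

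Consequently, every boundary point has exactly one partner, which lies on the opposite side. Identifying partners turns $W$ into a closed manifold on which $\phi$ induces a local homeomorphism to $M$. This is a finite cover. The image of $\Sigma$ is a hypersurface whose complement, $\operatorname{int}W$, is contractible. ∎

**Corollary.** *Let $d\ge2$. If the universal cover of $M$ is homotopy equivalent neither to $\mathbb S^d$ nor to $\mathbb{CP}^{d/2}$, then an exact generator $\mathbb S^n\to M$ exists if and only if $n\ge d+2$.*

*Proof.* In case (a) with $n=d$, the universal cover is $\mathbb S^d$. With $n=d+1$, the submersion lifts to a circle bundle over the universal cover. That cover is then the quotient of a sphere by a free circle action, hence a homotopy $\mathbb{CP}^{d/2}$.

In case (b), the cut manifold $W$ has connected boundary, so the hypersurface is one-sided. Two copies of $W$ glued along their boundaries form a cover of $M$. It is a simply connected homology sphere, hence a homotopy sphere. ∎

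### Multi-Modal Distributions

We return to the MMGAN setting. Let $(M_i,\mu_i)$, for $i=1,\dots,K$, be manifolds in $\mathbb R^p$ as above, of dimension at most $d$. Let $S_i\subset\mathbb R^{d+3}$ be disjoint compact annuli with centers $v_i$, positive inner radii and nonempty interiors. Let $\gamma_i$ be an isotropic Gaussian centered at $v_i$ and conditioned on $S_i$. We write $d_H$ for the Hausdorff distance and $W_\infty$ for the $\infty$-Wasserstein distance.

**Theorem 3.** *There is a map $G$, analytic near $\bigcup_iS_i$, with $G_*\gamma_i=\mu_i$ for all $i$. Moreover, for every smooth non-polynomial activation function and every $0<\delta<1/2$, there is a network $\hat G$ with one hidden layer of $O(\log^{d+3}(1/\delta))$ neurons such that, for all $i$,*
$$d_H(\hat G(S_i),M_i)<\delta\qquad\text{and}\qquad W_\infty(\hat G_*\gamma_i,\mu_i)<\delta.$$

*Proof.* Near $S_i$, compose the radial projection onto $\mathbb S^{d+2}$ with the generator from Theorem 1. Then $G_*\gamma_i=\mu_i$ and $G(S_i)=M_i$.

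A function analytic near a compact subset of Euclidean space is approximated there by polynomials of degree $k$ with error $O(e^{-ck})$ (Siciak 1962). A polynomial of degree $k$ in $d+3$ variables is a locally uniform limit of networks with one hidden layer of $O(k^{d+3})$ neurons (Mhaskar 1996). Taking $k$ of order $\log(1/\delta)$ gives $\sup|\hat G-G|<\delta$ on the annuli, which bounds both distances. ∎

The implied constant depends on the data and the annuli, and we do not bound the weights. By the corollary, the latent dimension $d+3$ is optimal for exact analytic generators that, like those of Pandeva and Schubert, factor through the radial projections.

## Examples

Theorems 1 and 2 show that the admissible dimensions depend on $M$ but not on $\mu$. Table 1 lists some cases.

| Data manifold | Dimensions $n$ with an exact generator |
|---|---|
| Torus $(\mathbb S^1)^d$, $d\ge2$ | $n\ge d+2$ |
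| Closed surface other than $\mathbb S^2$ or $\mathbb{RP}^2$ | $n\ge4$ |
| $\mathbb S^2\times\mathbb S^2$ | $n\ge6$ |
| $\mathbb{RP}^d$ | $n\ge d$ |
| $\mathbb{CP}^k$, $k\ge2$ | $n\ge2k+1$ |
| $\mathbb S^2$ | $n\ge2$ |
| $\mathbb S^d$, $d\ge3$ | $n=d$ or $n\ge d+2$ |

*Table 1: Admissible latent spheres.*

The Hopf fibrations give case (a) for $\mathbb{CP}^k$ and $\mathbb S^2$. A projective hyperplane gives case (b) for $\mathbb{RP}^d$. For $\mathbb S^d$ with $d\ge3$, the proof of the corollary excludes both cases when $n=d+1$. Indeed, this sphere is not a homotopy complex projective space, and it has no connected double cover. Thus, enlarging the latent sphere can destroy exactness: there are analytic measure-preserving maps onto $\mathbb S^3$ from $\mathbb S^3$ and from $\mathbb S^5$, but none from $\mathbb S^4$.

## Conclusions

This paper determined which spheres generate a positive analytic density on a closed manifold through an analytic map. Dimension $d$ is enough to recover the support, whereas the distribution needs dimension $d+2$, apart from the exceptions in Theorem 2. The construction gives no useful bound on the derivatives of the generator. Estimating them in terms of the geometry of $M$ remains open.

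## References

Beltrán, C.; Ferizović, D.; and López-Gómez, P. R. 2023. Measure-preserving mappings from the unit cube to some symmetric spaces. arXiv:2303.00405.

Burlet, O., and de Rham, G. 1974. Sur certaines applications génériques d'une variété close à 3 dimensions dans le plan. *Enseign. Math.* 20:275–292.

Cartan, H. 1957. Variétés analytiques réelles et variétés analytiques complexes. *Bull. Soc. Math. France* 85:77–99.

Chern, S.-S. 1945. On the curvatura integra in a Riemannian manifold. *Ann. of Math.* 46:674–684.

Dahal, B.; Havrilla, A.; Chen, M.; Zhao, T.; and Liao, W. 2022. On deep generative models for approximation and estimation of distributions on manifolds. In *NeurIPS*. arXiv:2302.13183.

Eliashberg, Y.; Galatius, S.; and Mishachev, N. 2011. Madsen–Weiss for geometrically minded topologists. *Geom. Topol.* 15. arXiv:0907.4226.

Eliashberg, Y., and Mishachev, N. 1997. Wrinkling of smooth mappings and its applications I. *Invent. Math.* 130:345–369.

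Glazer, I.; Hendel, Y. I.; and Sodin, S. 2022. Integrability of pushforward measures by analytic maps. arXiv:2202.12446.

Grauert, H. 1958. On Levi's problem and the imbedding of real-analytic manifolds. *Ann. of Math.* 68:460–472.

Khrulkov, V., and Oseledets, I. 2019. Universality theorems for generative models. arXiv:1905.11520.

Mhaskar, H. N. 1996. Neural networks for optimal approximation of smooth and analytic functions. *Neural Computation* 8:164–177.

Milnor, J. 1965. *Lectures on the h-Cobordism Theorem*. Princeton University Press.

Morgan, J., and Tian, G. 2007. *Ricci Flow and the Poincaré Conjecture*. American Mathematical Society.

Moser, J. 1965. On the volume elements on a manifold. *Trans. Amer. Math. Soc.* 120:286–294.

Pandeva, T., and Schubert, M. 2019. MMGAN: Generative adversarial networks for multi-modal distributions. arXiv:1911.06663.

Reiser, A. 2018. Pushforwards of measures on real varieties under maps with rational singularities. arXiv:1807.00079.

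Saeki, O. 1993. Topology of special generic maps of manifolds into Euclidean spaces. *Topology Appl.* 49:265–293.

Schlenk, F. 2003. Volume preserving embeddings of open subsets of $\mathbb R^n$ into manifolds. *Proc. Amer. Math. Soc.* 131:1925–1929.

Siciak, J. 1962. On some extremal functions and their applications in the theory of analytic functions of several complex variables. *Trans. Amer. Math. Soc.* 105:322–357.
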